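# Worst-Case Uniqueness in Radial Fourier Compressed Sensing with Unknown Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tomography and radial MRI, the Fourier transform of an image is sampled along spokes through the origin, and the angle of every spoke may be wrong. Earlier uniqueness theorems for finitely many unknown angles need complete projections and nondegenerate low-order moments. We remove both requirements for images on an $N\times N$ grid. We assume noiseless data, true spokes on distinct lines, and an image that is not supported on one line through the centre. The angles are otherwise arbitrary.

We prove three results. (1) Any $CN$ complete spokes, with $C$ an absolute constant, determine the image among all images on the grid, up to rotation and reflection. (2) For images that are $s$-sparse in any fixed basis, $2s+O(N+\sqrt{sN})$ samples at random radii determine all of them within that class, in the same sense. For $s\gg N$, this matches to first order the number needed for complex images with known angles. (3) If the image has no rotational or mirror symmetry, complete spokes determine all but $O(N)$ of the angles up to a common rotation or reflection, even when any compactly supported object may compete. This order is optimal.

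Under sparsity in the pixel basis, $N$ can be replaced by $\min(s,N)$. The constants are large, and we do not give an efficient algorithm.

## I. INTRODUCTION

Compressed sensing (CS) rests on a uniqueness statement: $2s$ suitable linear measurements distinguish all $s$-sparse complex vectors. The statement presumes that the sensing matrix is known.

In computed tomography and radial MRI, the rows of that matrix are Fourier samples along spokes. Subject motion or a geometric error can turn each spoke through its own unknown angle. The displacement of a sample then grows with its frequency, and reaches several grid steps for errors of a few degrees. We ask how many spokes and samples are needed to identify every sparse image when the angle errors are chosen adversarially.

### A. Relation to Previous Work

Malhotra, Pandotra, Rajwade and Gurumoorthy [1] estimate a sparse signal jointly with the errors in its sampling frequencies. They prove uniqueness for shifts shared by groups of frequencies, and for a linearized model without subsampling. They conjecture that their method needs far fewer measurements than general bounds for multiple measurement vectors suggest. All their image experiments use angle errors. This frequency-dependent case is left open in [1, Sec. V-B].

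Tomography with unknown angles was studied by Goncharov [2], Basu and Bresler [3], and Lamberg and Ylinen [4]. They show that boundedly many complete projections determine the angles, under nondegeneracy conditions on low-order moments. Those conditions hold for almost every object, but they do not cover all sparse images: a finite difference of high order has no nonzero low-order moment. Nor can the moments be read off from a few samples per spoke.

For *known* angles there is a worst-case theory. Rényi [5] showed that $s+1$ projections determine $s$ points; see also [6]. On the integer lattice $O(\sqrt s)$ directions suffice [7], and Katz's criterion [8] treats a bounded grid. Recovery of point sources from samples on known radial lines is analyzed in [9]. We know of no earlier linear worst-case bound for unknown angles.

Our proofs borrow four ideas:

- Skolem's $p$-adic treatment of exponential sums [10].
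- The factorization of $p$-adic differential operators used by Dwork and Robba [11].
- Castelnuovo's argument for bounding the genus of a curve [12].
- Sontag's dimension count for identifiability [13].

**Contributions:** Let $n=\min(s,N)$ for an image with at most $s$ nonzero pixels. All results assume that the true spokes lie on distinct lines.

1. For every asymmetric image, complete projections determine all but $O(n)$ of the angles up to a common orthogonal map, whatever the competing object. The order $n$ is optimal (Theorem 1, Proposition 2).
2. Every image not supported on a line through the centre is determined by $O(n)$ complete projections, up to an orthogonal map, among images with at most $s$ nonzero pixels (Theorem 2).
3. For such images, sparse in any fixed basis, $2s+O(N+\sqrt{sN})$ noiseless samples at generic radii suffice within the sparse class. In the pixel basis $O(s)$ samples suffice, independently of $N$ (Theorem 3).

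The main new step is Lemma 3. It shows that the projection moments of every image on the grid, other than a point mass at the centre, span a large space. Off the grid, the linear bound on the number of spokes is false (Proposition 4).

### B. Organization of the Paper

Section II defines the problem. Section III studies the curve traced by the moments of the projections. Section IV states and proves the recovery results, and Section V concludes.

## II. PROBLEM DEFINITION

Write $\iota=\sqrt{-1}$ and identify $\mathbb R^2$ with $\mathbb C$. Let $N\ge3$ be odd and let
$$\Omega_N=\{a\in\mathbb Z^2:\ |a_1|,|a_2|\le N/2\}.$$
An *image* is a vector $x\in\mathbb C^{\Omega_N}$, also viewed as the measure $\sum_a x_a\delta_a$. Its Fourier transform is $\hat x(\xi)=\sum_a x_ae^{-\iota\langle a,\xi\rangle}$.

For a unit vector $z$, the spoke $t\mapsto\hat x(tz)$ is the Fourier transform of the projection
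$$R_zx=\sum_a x_a\delta_{\langle a,z\rangle}.$$
With $P$ spokes and $Q$ known radii on each, the $M=PQ$ measurements are
$$y_{pl}=\hat x(t_{pl}z_p),\qquad z_p=e^{\iota(\alpha_p+\beta_p)}. \tag{1}$$
Here $\alpha_p$ is the nominal angle and $\beta_p$ its error. Our positive results use neither $\alpha_p$ nor a bound on $\beta_p$.

Throughout, the true directions lie on distinct lines: $z_p\ne\pm z_q$ for $p\neq q$. Competing directions $z'_p$ are unrestricted.

For $g\in O(2)$, let $gx$ be the push-forward of $x$. Since $R_{gz}(gx)=R_zx$, recovery is possible only up to such a *copy* of $x$. If $x$ has two adjacent nonzero pixels, its only copies on the grid come from the eight symmetries of the square.

We call $x$ *asymmetric* if $gx=x$ implies $g=I$. We call it *degenerate* if its support lies on a line through the origin. Degenerate images must be excluded. An image on the horizontal axis and its dilate by 2 have equal projections at angles $\theta,\theta'$ whenever $\cos\theta=2\cos\theta'$.

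The letter $C$ denotes a sufficiently large absolute integer, and all constants in $O(\cdot)$ are absolute.

## III. THE MOMENT CURVE

Define the Laurent polynomials
$$m_k(z)=\sum_a x_a(\bar az+az^{-1})^k. \tag{2}$$
For $|z|=1$, $m_k(z)$ is $2^k$ times the $k$th moment of $R_zx$. Its exponents lie in $[-k,k]$ and have the parity of $k$. The *degree* of a Laurent polynomial means its largest exponent.

Two objects with a common projection give an intersection point of their curves $z\mapsto(m_0(z),\dots,m_D(z))$. Curves of degree $O(D)$ in a plane can meet in about $D^2$ points. We show that the curve of an image spans a space of dimension proportional to $D$, which leaves room for only $O(D)$ intersections.

### A. Two Preliminary Lemmas

**Lemma 1.** Let $E_1,E_2\subset\mathbb C^2$. Suppose that each set, in some linear coordinate system of its own, takes at most $n$ values in each coordinate. For every $e\in E_1\cup E_2$, some polynomial of degree at most $4n$ is nonzero at $e$ and vanishes on the rest of $E_1\cup E_2$. Hence a measure on $E_1\cup E_2$ is zero if its moments of order at most $4n$ vanish. ♣

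*Proof:* Take the at most $4n$ coordinate lines that meet the respective sets, and multiply the equations of those that miss $e$. ♣

Fix a real-valued valuation $v$ on $\mathbb C$ extending the 2-adic valuation, with $v(2)=1$. Extend it to $\mathbb C(z)$ by the Gauss rule
$$v\Big(\sum_j c_jz^j\Big)=\min_j\big(v(c_j)-4j\big).$$
Put $\zeta=z^{-2}$ and $T=z^4$, so that $v(\zeta)=8$. Deleting monomials from a Laurent polynomial never lowers its valuation.

**Lemma 2.** Let $b_0,b_1,\ldots\in\mathbb C(z)$ be a finite sequence with $\min_{i<d}v(b_i)<\min_{i\ge d}v(b_i)$. The polynomials $q\in\mathbb C[T]$ satisfying $\sum_i b_iT^iq^{(i)}(T)=0$ form a space of dimension less than $d$. ♣

*Proof:* Let $\partial=T\,d/dT$ and $\mathcal O=\{f\in\mathbb C(T):v(f)\ge0\}$. On polynomials, $\partial$ multiplies coefficients by integers. By the quotient rule, $\partial f/f\in\mathcal O$ for every nonzero $f\in\mathbb C(T)$. In particular $\partial\mathcal O\subset\mathcal O$.

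Suppose $q_1,\dots,q_d$ are independent solutions. Set $\Lambda_0=1$ and
$$\Lambda_j=(\partial-\partial f_j/f_j)\Lambda_{j-1},\qquad f_j=\Lambda_{j-1}q_j.$$
Here $f_j\ne0$, since an operator of order $j-1$ has at most $j-1$ independent solutions. Thus $\Lambda_d$ is monic of order $d$, has coefficients in $\mathcal O$, and annihilates every $q_j$.

The operator $T^i(d/dT)^i$ equals $\partial(\partial-1)\cdots(\partial-i+1)$. Division by $\Lambda_d$ therefore gives $g_{ik}\in\mathcal O$ with
$$T^iq_j^{(i)}=\sum_{k<d}g_{ik}T^kq_j^{(k)}\qquad(i\ge d,\ 1\le j\le d).$$
Substitute this into the equation. The Wronskian of the $q_j$ is nonzero, so $b_k=-\sum_{i\ge d}b_ig_{ik}$ for every $k<d$. This contradicts the hypothesis. ♣

### B. Independence of the Moments

**Lemma 3.** Let $x$ have at most $s$ nonzero pixels, at least one of them off the origin. Let $n=\min(s,N)$ and $D\ge12000n$. There is a family of integer pairs $(k_*,L)$ with
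$$L\ge60,\qquad k_*\ge4L,\qquad \sum L\ge D/26,$$
for which the intervals $W=[k_*-L/2,\ k_*+4L)$ are disjoint subsets of $[0,D]$. For each pair, at least $4L/5$ integers in $W$ are degrees of linear combinations of the $m_{k_*+4j}$, $0\le j<L$. ♣

*Proof:* **Step 1: grouping the pixels.** Write each nonzero $a$ in the support as $a=(1+\iota)^hu$, where $u=u_1+\iota u_2$ is a Gaussian integer with $u_1+u_2$ odd. Let $A_h$ collect the pixels with a given $h$. We consider only nonempty classes.

Let $n_h$ be the larger of the numbers of values taken by $u_1$ and by $u_2$ on $A_h$. Since $1\le|u|\le N2^{-(h+1)/2}$, we have $n_h\le\min(|A_h|,\,3N2^{-(h+1)/2})$. Therefore
$$\sum_h n_h\le8n. \tag{3}$$
For $k\ge1$,
$$m_k=z^k\sum_h(1-\iota)^{hk}f_h(k),\qquad f_h(k)=\sum_{a\in A_h}x_a\ell_u^k,\qquad \ell_u=\bar u+\iota^hu\zeta. \tag{4}$$

**Step 2: the size of one class.** Consider functions of $u$ that, on each residue class $c$ modulo 4, are polynomials over $\mathbb Z[\iota]$ in $(u_1-c_1)/4$ and $(u_2-c_2)/4$. They form a ring $\mathcal R$. It contains $u$ and $\bar u$. It also contains $(\bar u^4-1)/8$, because $\bar c^4\equiv1\pmod 8$ whenever $c_1+c_2$ is odd. Put
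$$\gamma_h=\min_{F\in\mathcal R}v\Big(\sum_{a\in A_h}x_aF(u)\Big).$$
These sums form a nonzero finitely generated $\mathbb Z[\iota]$-module, so the minimum exists and is finite.

Each coefficient of $f_h(k)$, as a polynomial in $\zeta$, has valuation at least $\gamma_h$. Let $\Delta f(k)=f(k+4)-f(k)$. We have
$$\Delta^if_h(k)=\sum_{a\in A_h} x_a\ell_u^k(\ell_u^4-1)^i,\qquad \ell_u^4-1\in8\mathcal R+\zeta\mathcal R[\zeta].$$
Hence
$$v(\Delta^if_h(k))\ge\gamma_h+3i\qquad(i,k\ge0). \tag{5}$$

We claim that, for some $k_h$,
$$v(f_h(k))\le\gamma_h+24n_h\quad\text{for arbitrarily large }k\equiv k_h \pmod 4. \tag{6}$$
The minimum defining $\gamma_h$ is attained by a monomial on one residue class. This is a product $F_1(u_1)F_2(u_2)$, where $F_i$ is a power of $(u_i-c_i)/4$ on the class of $c_i$ and is zero elsewhere.

A divided difference of $F_i$ of order $j$ at integer nodes has valuation at least $-2j$. If all nodes are congruent modulo 4, it is an integer times $4^{-j}$. Otherwise, apply the divided-difference recursion to two incongruent nodes, whose difference has valuation at most 1, and use induction.

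By Newton interpolation, $F_1F_2$ agrees on $A_h$ with a polynomial in $u_1,u_2$ of degree less than $2n_h$, whose coefficients have valuation at least $-4n_h$. Rewriting it in $u,\bar u$ lowers this bound by at most $2n_h$. So there are $j\le k_h<2n_h$ with
$$v\Big(\sum_{a\in A_h}x_au^j\bar u^{k_h-j}\Big)\le\gamma_h+6n_h.$$
This sum, multiplied by $\binom{k_h}{j}\iota^{hj}\zeta^j$, is a monomial of $f_h(k_h)$. The multiplier has valuation at most $k_h+8j\le18n_h$. This proves the inequality in (6) at $k=k_h$. It persists at $k_h+2^e$ for large $e$, since $v(\ell_u^{2^e}-1)\to\infty$.

**Step 3: windows in which one class dominates.** Let $I_h$ be the subinterval of $[0,D]$ on which $\lambda_h(k)=\gamma_h+hk/2$ is the least of these affine functions. By (3), the intervals with $|I_h|<720n_h$ have total length at most $D/2$.

For each remaining interval, put $L=\lfloor|I_h|/12\rfloor$. Then $L\ge60n_h$ and $L\ge|I_h|/13$, so $\sum L\ge D/26$. Let $k_*$ be the least integer congruent to $k_h$ modulo 4 with $k_*\ge\min I_h+4L$. The corresponding $W$ lies in the interior of $I_h$.

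Each $k=k_*+4j$ with $0\le j<L$ is at distance at least $4L$ from both ends of $I_h$. The slopes of the $\lambda_h$ differ by at least $1/2$, so
$$\lambda_{h'}(k)\ge\lambda_h(k)+2L\qquad(h'\ne h). \tag{7}$$

**Step 4: the rank in one window.** Obtain $\tilde m_k$ from $m_k$ by deleting all exponents below $k_*-L/2$. For $k=k_*+4j$, set
$$G_j=z^{-k}(1-\iota)^{-hk}\tilde m_k.$$
Then
$$v\big(G_j-f_h(k_*+4j)\big)\ge\gamma_h+2L. \tag{8}$$
Indeed, the other classes obey this bound by (5) and (7). Each monomial deleted from class $h$ contains a power $\zeta^e$ with $e>L/4$, so it obeys the bound too.

Write $(j)_i=j(j-1)\cdots(j-i+1)$. Newton's formula gives
$$G_j=\sum_{i<L}b_i\,(j)_i\quad(0\le j<L),\qquad f_h(k_*+4j)=\sum_{i\ge0}b_i^0\,(j)_i\quad(j\ge0),$$
where $b_i^0=\Delta^if_h(k_*)/i!$.

Since $v(i!)\le i$, (5) gives $v(b_i^0)\ge\gamma_h+2i$. By (6), some $b_i^0$ has valuation at most $\gamma_h+24n_h$. This can happen only for $i\le12n_h$. By (8), $v(b_i-b_i^0)>\gamma_h+L$ for $i<L$. As $L\ge60n_h$, the $b_i$ satisfy the hypothesis of Lemma 2 with $d=12n_h+1$.

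After rescaling its coefficients, a linear relation among the $\tilde m_{k_*+4j}$ reads
$$0=\sum_{j<L}q_jT^jG_j=\sum_{i<L}b_iT^iq^{(i)}(T),\qquad q(T)=\sum_jq_jT^j.$$
By Lemma 2, the relations form a space of dimension at most $12n_h\le L/5$. So the $\tilde m_{k_*+4j}$ span a space of dimension at least $4L/5$. Its elements have at least that many distinct degrees, all in $W$. Restoring the deleted terms does not change these degrees. ♣

### C. Intersections of Moment Curves

From now on $D=24000n$, and $x$ is as in Lemma 3. Let $\Phi=(m_0,\dots,m_D)$, and let $X$ be the projective closure of its image. Polynomials of distinct degrees are independent. So $X$ spans a projective space of dimension
$$\rho\ge\tfrac45\cdot\tfrac D{26}-1\ge D/34.$$

By Lüroth's theorem, $\Phi=\Theta\circ w$, where $\Theta:\mathbb P^1\to X$ is the normalization and $w$ is a rational function. Counting poles gives $\deg w\cdot\deg X\le2D$. Since $\deg X\ge\rho$,
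$$\deg w\le68. \tag{9}$$

For a reduced curve $Y$, let $E(Y)=\sum_{e\in Y}(N_e-1)$, where $N_e$ counts the points above $e$ in the normalization.

**Lemma 4.** We have $E(X)\le1200D$. Any other irreducible rational curve $X'$ of degree at most $2D$ meets $X$ in at most $1200D$ points. ♣

*Proof:* If the two curves have different linear spans, some hyperplane contains one but not the other. They then meet in at most $2D$ points. So we may work in the common span $\mathbb P^\rho$. Let $Y$ be $X$ or $X\cup X'$, of degree $\delta\le4D$. It suffices to bound $E(Y)$.

A general hyperplane meets $Y$ in a set $Z$ of $\delta$ distinct points. By the general position theorem [12, Ch. III, §1], any $\rho$ of those on one component are linearly independent. Split the points on each component into at most 138 blocks of size at most $\lfloor\rho/2\rfloor$.

Fix $e\in Z$ and remove it from its block. No block on the component of $e$ has $e$ in its span. On the other component, distinct blocks have disjoint spans, so at most one span contains $e$. The expansion of $e$ in that block uses at least two points. Split the block in two so as to separate them.

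Now every block lies in a hyperplane missing $e$. The product of these linear forms has degree less than 300, and vanishes on $Z\setminus\{e\}$ but not at $e$. Thus forms of any degree $j\ge300$ take arbitrary values on $Z$.

Let $H(j)$ be the dimension of the space of degree-$j$ forms restricted to $Y$. Multiplication by the equation of the hyperplane is injective on these spaces, and its image vanishes on $Z$. Hence $H(j)\ge H(j-1)+\delta$ for $j\ge300$, and so $H(j)\ge(j-299)\delta$.

On the other hand, pull the forms back to the one or two copies of $\mathbb P^1$ normalizing $Y$. They lie in a space of dimension at most $j\delta+2$. They also satisfy $E(Y)$ gluing conditions, which are independent for large $j$. Therefore $E(Y)\le299\delta+2\le1200D$. ♣

Let $\nu$ be any compactly supported complex measure on $\mathbb R^2$. Define $m'_k$, $\Phi'$ and $X'$ from $\nu$ by integrating in (2). Put $K=68\cdot2400D=O(n)$.

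**Proposition 1.** Suppose $R_{z_p}x=R_{z'_p}\nu$ for $p=1,\dots,P$, with $P>K$. Then $\Phi'=\Theta\circ w'$ for a nonconstant rational function $w'$ of degree at most 68. Moreover $w(z_p)=w'(z'_p)$ for all but $K$ indices. ♣

*Proof:* We have $\Phi(z_p)=\Phi'(z'_p)$. Suppose $X'\ne X$, including the case where $X'$ is a point. By Lemma 4, at most $2400D$ points of $\mathbb P^1$ are mapped by $\Theta$ into $X\cap X'$. Then (9) gives $P\le K$, a contradiction.

So $X'=X$, and $\Phi'$ factors through $\Theta$. The proof of (9) bounds $\deg w'$. If $w(z_p)\ne w'(z'_p)$, then $w(z_p)$ shares its image under $\Theta$ with another point. There are at most $2E(X)$ such values, and hence at most $K$ such indices. ♣

## IV. THEORETICAL RESULTS

### A. Uniqueness of the Angles

The first result assumes nothing about the competing object beyond compact support. In particular, that object need not be sparse or lie on a grid.

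**Theorem 1.** Let $x$ be an asymmetric image with at most $s$ nonzero pixels, and let $n=\min(s,N)$. Let $\nu$ be a compactly supported complex measure with $R_{z_p}x=R_{z'_p}\nu$ for $p=1,\dots,P$. Then there is one $g\in O(2)$ such that $z'_p=gz_p$ for all but $Cn$ indices. ♣

*Proof:* Assume $P>K$ and apply Proposition 1. We first show that $\deg w=1$.

The odd part of $x$, with values $(x_a-x_{-a})/2$, is nonzero and has at most $2s$ nonzero pixels. Its even-order moments vanish, and its odd-order moments are those of $x$. Apply Lemma 3 to it. We obtain a pair $(k_*,L)$ with $k_*$ odd, and at least $4L/5$ odd degrees in an interval of length $9L/2$.

Each of these degrees is the pole order at $\infty$ of a rational function of $w$. It is therefore a multiple of the ramification index $e$ of $w$ at $\infty$. So $e$ is odd. If $e\ge3$, the interval holds at most $3L/4+1<4L/5$ odd multiples of $e$. Hence $e=1$.

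Reflecting the image replaces $z$ by $1/z$, so $w$ is also unramified at 0. The poles of $\Phi$ are exactly $0$ and $\infty$. Consequently either $\deg w=1$, or $w=z+c/z$ with $c\ne0$ after a Möbius transformation.

In the latter case, $m_k(c/z)=m_k(z)$ for $k\le D$. Thus the measures
$$\sum_ax_a\delta_{(\bar a,\,a)}\qquad\text{and}\qquad\sum_ax_a\delta_{(a/c,\ c\bar a)}$$
on $\mathbb C^2$ have equal moments up to order $D$. By Lemma 1 they coincide. This forces $|c|=1$ and makes $x$ invariant under the reflection $a\mapsto c\bar a$, contrary to asymmetry.

We may therefore take $w(z)=z$, so that $\Phi'=\Phi\circ w'$. As $\Phi'$ is finite on $\mathbb C\setminus\{0\}$, the function $w'$ has no zero or pole there. Hence $w'(z)=cz^j$ with $j\ne0$.

Among the $4L/5$ degrees found above, one is at least $k_*$. It belongs to a combination of $m_k$ with $k<2k_*$. The same combination of the $m'_k$ has a pole of order at least $|j|k_*$ and less than $2k_*$. So $j=\pm1$.

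We conclude that $z_p=c(z'_p)^{\pm1}$, with a fixed sign, for all but $K$ indices. At least one such index exists, so $|c|=1$. ♣

The order of the bound cannot be improved.

**Proposition 2.** For $3\le n\le N$, there is an asymmetric image $x$ with at most $n$ nonzero pixels and the following property. For $P\le n/2$, any directions $z_p$, and any directions $z'_p$ on distinct lines, some compactly supported complex measure $\nu$ satisfies $R_{z'_p}\nu=R_{z_p}x$ for all $p$. ♣

*Proof:* Let $d=\lfloor(n-1)/2\rfloor$, and place the value $(-1)^j\binom dj$ at pixel $(j,1)$ for $0\le j\le d$. These pixels have distinct moduli and span the plane, so $x$ is asymmetric.

The moments of $x$ of order less than $d$ vanish, and $P-1\le d$. Hence $\hat x(tz_p)=t^{P-1}G_p(t)$. By repeated integration, $t^jG_p(t)$ is the Fourier transform of a compactly supported measure for $0\le j<P$.

Let $\chi$ be the Fourier transform of a smooth compactly supported function, with $\chi(0)=1$. Put
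$$\hat\nu(\xi)=\sum_pG_p(\langle\xi,z'_p\rangle)\,\chi(\det(z'_p,\xi))\prod_{q\ne p}\frac{\det(z'_q,\xi)}{\det(z'_q,z'_p)}.$$
In coordinates along and across $z'_p$, the $p$th term is the transform of a finite sum of compactly supported product measures. Finally, $\hat\nu(tz'_p)=\hat x(tz_p)$. ♣

Theorem 1 does not depend on modelling pixels as points.

**Corollary 1.** Let $f$ be an asymmetric function that is constant on the unit squares centred at $\Omega_N$ and zero elsewhere. Suppose the corner measure $\mu=\partial_1\partial_2f$ has $\sigma$ atoms. Then Theorem 1 holds for $f$, with $n=\min(\sigma,2N+1)$. ♣

*Proof:* After doubling coordinates, $\mu$ is an image on $\Omega_{2N+1}$ with nonzero odd part. Integration by parts shows that $m^\mu_{k+2}$ is a nonzero constant times $(z^2-z^{-2})m^f_k$. So the conclusion of Lemma 3 transfers to $f$, with indices and degrees lowered by two. This leaves Proposition 1 and the arguments for $e=1$ and $j=\pm1$ intact.

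It remains to exclude $m^f_k(c/z)=m^f_k(z)$ for all $k\le D$. That identity says that $\hat f(B\xi)-\hat f(\xi)$ vanishes to order greater than $D$ at the origin, for a complex orthogonal reflection $B$. With $q(\xi)=\xi_1\xi_2$, so does
$$q(\xi)\hat\mu(B\xi)-q(B\xi)\hat\mu(\xi).$$
This is the transform of a combination of second derivatives of point masses, supported on the corners and their images under $B$. The combination annihilates all polynomials of degree at most $D$. Testing it against cubes of the polynomials in Lemma 1, multiplied by polynomials of degree at most two, shows that it is zero.

Hence $B$ permutes the corners, and $\hat f\circ B=\hat f$. The corners span $\mathbb R^2$, so $B$ is real. This contradicts asymmetry. ♣

### B. Uniqueness of the Image

When the competitor is also an image, symmetries can be allowed.

**Theorem 2.** Let $x,x'$ be images with at most $s$ nonzero pixels each, with $x$ nondegenerate, and let $n=\min(s,N)$. Suppose $R_{z_p}x=R_{z'_p}x'$ for $p=1,\dots,P$. For all but $Cn$ indices $p$, there is $g\in O(2)$ with
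$$x'=gx,\qquad z'_p=gz_p.$$
In particular, $x'$ is a copy of $x$ if $P>Cn$. ♣

*Proof:* Assume $P>K$. By Proposition 1, all but $K$ of the pairs $(z_p,z'_p)$ lie on the curve $w(z)=w'(z')$. This curve has degree at most 68 in each variable. It has at most 68 irreducible components, and neither coordinate is constant on any of them.

Fix a component $\Gamma$, and let $S$ be the set of pairs on it. It suffices to prove the conclusion for all of $S$ whenever $|S|>C_1n$, for a large absolute constant $C_1$.

*Claim.* Let $\mu,\mu'$ be finitely supported measures, each carried by $n+1$ lines, and let $\mu$ have an atom off the origin. Suppose $R_z\mu=R_{z'}\mu'$ for all $(z,z')\in S$. Then there are $a\ne0$ and a nonzero $b\in\operatorname{supp}\mu'$ with $\langle a,z\rangle=\langle b,z'\rangle$ throughout $S$.

To prove the claim, consider the convex hull of $\pm\operatorname{supp}\mu$. It has $O(n)$ vertices, and we regard a segment as having one edge. If $z$ is not normal to an edge, $|\langle a,z\rangle|$ has a positive maximum over the hull, attained at a single pair $\pm a(z)$. The corresponding atom cannot cancel under projection. So this maximum is the largest modulus in $\operatorname{supp}R_z\mu$.

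It follows that $\mu'$ also has an atom off the origin. Define $\pm b(z')$ from $\mu'$ in the same way. Away from the edge normals, every pair in $S$ satisfies
$$|\langle a(z),z\rangle|=|\langle b(z'),z'\rangle|.$$

The set $\Gamma\cap\{|z|=|z'|=1\}$ is real algebraic, of bounded degree and of dimension at most one. By cylindrical decomposition [14], it is a union of boundedly many points and arcs. Remove the $O(n)$ points at which $z$ or $z'$ is an edge normal of the respective hull. This leaves $O(n)$ connected pieces, and on each the pairs $\pm a(z)$ and $\pm b(z')$ are constant.

If $C_1$ is large, one equation $\langle a,z\rangle=\langle b,z'\rangle$ therefore holds at more than $3\cdot136$ points of $\Gamma$. Multiplied by $zz'$, it is a cubic equation in $(z,z')$. Since $\deg\Gamma\le136$, Bézout's theorem shows that it holds on all of $\Gamma$. This proves the claim.

Apply the claim to $x,x'$ to obtain $a,b$. Let $\eta'$ be the restriction of $x'$ to the line $\mathbb Rb$. Let $\eta$ be its push-forward under $tb\mapsto ta$. Then $R_z\eta=R_{z'}\eta'$ throughout $S$.

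Since $x$ is nondegenerate, $x-\eta$ has an atom off $\mathbb Ra$. So the claim also applies to $x-\eta$ and $x'-\eta'$. It gives a second relation $\langle\tilde a,z\rangle=\langle\tilde b,z'\rangle$, with $\tilde b\notin\mathbb Rb$.

The two relations give $z'=gz$ throughout $S$, for a real linear map $g$. This map preserves length on three distinct lines, so it is orthogonal.

Now $gx-x'$ has zero projection along more than $4n$ distinct lines. Its $k$th projection moment is a binary form of degree $k$ in the direction, and hence vanishes identically for $k\le4n$. Lemma 1 gives $x'=gx$. ♣

### C. Number of Fourier Measurements

We now pass from complete spokes to the samples in (1). The radii are chosen once. The images and both sets of angles may then depend on them.

**Theorem 3.** Fix any basis $\Psi$ of $\mathbb C^{\Omega_N}$. Let $Q\ge3$ and
$$(P-CN)(Q-2)\ge2s. \tag{10}$$
For almost every $(t_{pl})\in\mathbb R^{PQ}$, the following holds simultaneously for all $x,x'$ that are $s$-sparse in $\Psi$, with $x$ nondegenerate, for all $z_p$ on distinct lines, and for all $z'_p$:
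$$\hat x(t_{pl}z_p)=\hat x'(t_{pl}z'_p)\ \text{ for all }p,l\quad\Longrightarrow\quad x'\text{ is a copy of }x.$$
If $\Psi$ is the pixel basis, $N$ in (10) may be replaced by $\min(s,N)$. ♣

*Proof:* Put $F_p(t)=\hat x(tz_p)-\hat x'(tz'_p)$. Fix two supports of size $s$ in $\Psi$, and a set $J$ of spokes with $|J|(Q-2)\ge2s$. Call the radii on $J$ *bad* if, for some coefficients and angles, every $F_p$ with $p\in J$ vanishes at its $Q$ radii without vanishing identically. We show that the bad radii form a null set.

Scale $x,x'$ jointly so that one of their $2s$ coefficients is 1. Allow the angles and radii to be complex. The $F_p$ are then entire functions of $t$ and of a parameter $\omega\in\mathbb C^d$, where
$$d=2s-1+2|J|<Q|J|.$$

At a bad point, each $t_{pl}$ is a zero of some finite order $o_{pl}\ge1$. For fixed orders, consider the conditions
$$\partial_t^{\,o_{pl}-1}F_p(\omega,t_{pl})=0,\qquad \partial_t^{\,o_{pl}}F_p(\omega,t_{pl})\ne0\qquad(p\in J,\ l\le Q).$$
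By the implicit function theorem, they define a complex manifold of dimension $d$, possibly empty.

A holomorphic image of such a manifold is covered by countably many complex submanifolds of dimension at most $d$ [15, §3.8]. In $\mathbb C^{Q|J|}$, each of these lies locally in the zero set of a nonzero holomorphic function. It therefore meets $\mathbb R^{Q|J|}$ in a null set. There are only countably many choices of supports, $J$, scaling and orders.

Thus, for almost all radii, equal samples imply that fewer than $2s/(Q-2)$ of the $F_p$ are not identically zero. By (10), more than $CN$ complete projections agree. Apply Theorem 2 with $N^2$ as the bound on the number of nonzero pixels. In the pixel basis, apply it with $s$ instead. ♣

Taking $P=CN+\lceil\sqrt{sN}\rceil$ and $Q=2+\lceil2s/(P-CN)\rceil$ gives
$$M=2s+O\big(N+\sqrt{sN}\big).$$
This covers, for example, any wavelet basis. In the pixel basis, $Q=3$ and $P=(C+2)s$ give $M=O(s)$ for every $N$.

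The leading term $2s$ is necessary even with perfect calibration.

**Proposition 3.** Suppose $2s\le N^2$. If $M$ known linear measurements determine every nondegenerate complex image that is $s$-sparse in $\Psi$, within the $s$-sparse class and up to a copy, then $M\ge2s-18$. ♣

*Proof:* Otherwise a kernel vector gives distinct $(s-9)$-sparse images $x_0,x'_0$ with equal measurements. Choose a basis vector that is nonzero at pixel $(0,1)$, and one that is nonzero at $(1,1)$. For each of the seven nontrivial symmetries of the square, also choose a basis vector that it does not fix. Let $u$ be a generic combination of these at most nine vectors.

Then $x_0+u$ is nondegenerate and has two adjacent nonzero pixels. For each of the eight symmetries $g$, the equation $x'_0+u=g(x_0+u)$ fails. The two images nevertheless have equal measurements. ♣

### D. Bound on Recovery under Noise

Uniqueness gives a stability statement for each fixed instance. Its constants are not uniform over images or angles.

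**Corollary 2.** Fix radii, an image $x$ and directions as in Theorem 3, and let $R\ge\|x\|_2$. Add noise of norm at most $\epsilon$ to (1). Let $x^*$ be a global minimizer of the residual over all directions and all $s$-sparse images of norm at most $R$. Then some copy of $x$ on the grid is within $c\epsilon^\kappa$ of $x^*$. Here $c,\kappa>0$ depend on the instance and on $R$, but not on the noise. ♣

*Proof:* The minimizer fits the noiseless data to within $2\epsilon$. For each support, the squared noiseless residual is real analytic in the coefficients and angles. By Theorem 3, it vanishes only at copies of $x$.

Łojasiewicz's inequality [16, §6] states that, on a compact set, the distance to the zero set of a real analytic function is at most a constant times a positive power of its modulus. Apply it to each of the finitely many supports. If the zero set is empty, the residual is bounded below and the estimate is immediate. ♣

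### E. Sources off the Grid

The authors of [1] also ask about simultaneous mismatch in the sensing and representation matrices. The next example shows that Theorem 2 has no linear counterpart for sources at arbitrary positions, for any fixed bound $r>0$ on the angle errors.

**Proposition 4.** Let $0<r\le1$, and fix any $P\le\lfloor r(s-2)/(2\pi)\rfloor^2$ nominal angles. There are two nondegenerate sets of at most $s$ unit point masses, neither a copy of the other, that give identical projections. Each uses directions on distinct lines, within $r$ of the nominal angles. ♣

*Proof:* Let $q=\lfloor(s-1)/2\rfloor$. Let $\mu_\tau$ have unit masses at the $q$th roots of unity, and at $2e^{\iota\tau}$ times the $(q+1)$th roots of unity. If $\tau/\pi$ is irrational, $\mu_\tau$ is not a copy of $\mu_0$. For integers $j,l$, put
$$\theta=\frac\tau2+\frac{\pi l}{q+1}+\frac{\pi j}q,\qquad \theta'=\frac\tau2+\frac{\pi l}{q+1}-\frac{\pi j}q.$$
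The inner polygons have equal projections because $\theta-\theta'\in2\pi\mathbb Z/q$. The outer ones do because $\theta+\theta'-\tau\in2\pi\mathbb Z/(q+1)$. So $\mu_0$ at angle $\theta$ agrees with $\mu_\tau$ at angle $\theta'$.

Distinct pairs $(j\bmod q,\ l\bmod(q+1))$ give distinct lines in both families. For each nominal angle, at least $\lfloor rq/\pi\rfloor^2\ge P$ such pairs place both $\theta$ and $\theta'$ within $r$ of it. Choose distinct pairs greedily. ♣

## V. CONCLUSIONS AND DISCUSSION

We have settled the uniqueness question for the radial model of [1], for nondegenerate images, distinct spokes and generic radii. When $s\gg N$, arbitrary unknown angles add only a lower-order term to the $2s$ measurements needed for complex images with known angles. For asymmetric images, $\Theta(\min(s,N))$ projections is the worst-case order for identifying angles against arbitrary competing objects.

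Several limitations remain. The constant $C$ given by the proofs is very large. The guarantees concern exact sparse solutions and global minimizers, and do not show that alternating minimization finds them. The noise bound is not uniform. Finally, we do not know whether the number of spokes in Theorem 2 can be lowered to the $O(\sqrt s)$ that suffices for known angles [7]. By Proposition 2, any such improvement must use the fact that the competitor also lies on the grid.
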